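\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\GG}{{\mathbb G}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\ee}{{\mathsf e}}
\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sublinear algorithms for Fourier phase retrieval]{Sublinear algorithms for least-squares Fourier phase retrieval, with ETH-tight exponents in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier phase retrieval is usually posed as a least-squares fit of a signal with known support to the measured magnitudes. We study how fast this nonconvex loss can be minimized globally. Consider complex signals with $N^d$ entries, $d$ fixed, and arbitrary data of norm at most one on the twice oversampled grid. We give a deterministic algorithm which comes within $O(\epsilon)$ of the loss of every signal of bounded norm whose energy does not concentrate at the edge of the support. It uses $O(N^d\log^2N)+N^d\exp(\widetilde O(\epsilon^{-(d-1)}))$ operations. A second algorithm comes within $\epsilon$ of the global minimum, with no condition on the signal, in $\exp(O(N^{d-1}\log^3(N/\epsilon)))$ operations. It runs in quasi-polynomial time on the one-dimensional problem with known $x(0)$, for which Huang and Xu excluded linear algorithms unless $\mathcal P=\mathcal{NP}$. For $d\ge2$, we prove under the Exponential Time Hypothesis (ETH) that the exponent $d-1$ cannot be lowered in either bound, even for nearly noiseless data. Accuracy is measured by the value of the loss, not by the distance to the signal.
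\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
Fix a dimension $d\ge1$. For $N\ge2$, set $M:=2N$, $m:=M^d$ and $\GG:=(\Z/M\Z)^d$. The unitary discrete Fourier transform of $x\in\C^{\GG}$ is
\[
\wh x(k):=m^{-1/2}\sum_{n\in\GG}x(n)e^{-2\pi i\langle n,k\rangle/M},\qquad k\in\GG .
\]
We write $\C^\Omega$ for the signals supported in $\Omega:=\{0,\ldots,N-1\}^d$. Given measured magnitudes $b(k)\ge0$, scaled so that $\norm b\le1$, the Fourier phase retrieval problem in least-squares form is to minimize
\begin{equation}\label{eq:loss}
\LL(x):=\sum_{k\in\GG}\big(|\wh x(k)|-b(k)\big)^2,\qquad x\in\C^\Omega .
\end{equation}
This is the loss behind the Gerchberg--Saxton and error reduction methods \cite{GS,Fienup}. The cases $d=2,3$ model coherent diffraction imaging. We make no assumption on $b$, so the noise is arbitrary.

The classical methods are local, and need not approach the global minimum. Huang and Xu \cite{HX} found an obstruction which applies to every method. For $d=1$ with $x(0)$ prescribed, no algorithm gets within distance $\epsilon$ of a solution in time $\mathrm{Poly}(N)\log(1/\epsilon)$, unless $\mathcal P=\mathcal{NP}$. They call such an algorithm linear, and they ask for a sublinear one. Their theorem leaves open which slower rates are possible, and it does not address images. In this paper we measure progress by the value of the loss, and study the following question:

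{\em At what rate can an algorithm drive the loss of Fourier phase retrieval down to its global minimum, and how does this rate depend on the dimension?}

\subsection{Fourier phase retrieval}
Uniqueness is well understood. For $d=1$, the solutions correspond to choices of one zero from each reflected pair of zeros of the autocorrelation polynomial, and one known entry generically fixes the choice \cite{BP}. For $d\ge2$, almost every signal is determined up to trivial ambiguities \cite{Hayes}, although the problem can be very badly conditioned \cite{BEGM}. See \cite{BBE} for a survey.

Few algorithms have global guarantees. For $d=1$ with no known entries, fitting the intensities is a convex problem in the autocorrelation \cite{HES}. This relies on spectral factorization, which fails for $d\ge2$ and does not respect prescribed entries. For $d\ge2$ and exact data, one can factor the autocorrelation polynomial, algebraically \cite{Kaltofen} or by separating its zero sheets \cite{LFB}. Noise generally makes this polynomial irreducible. For arbitrary data, the best guarantee we know for \eqref{eq:loss} comes from its reformulation as a quadratic maximization over phases \cite{WAM}. Semidefinite rounding approximates that maximum within the factor $\pi/4$ \cite{SZY}. This only bounds the excess loss by the constant $1-\pi/4$, and for general positive semidefinite forms it is NP-hard to improve the factor \cite{BRS}.

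The hardness results closest to ours are one-dimensional and rest on number partitioning problems. They concern a known initial sample \cite{SC,HX} and phaseless interpolation of real polynomials \cite{PS}. They do not identify an optimal rate.

\subsection{Our contributions}
Throughout, implied constants may depend on $d$. Let $h(n):=\min_i\min\{n_i+1,N-n_i\}$ be the depth of a pixel $n\in\Omega$. The {\em edge weight} of $x\in\C^\Omega$ is
\[
E(x):=\max_{1\le H\le N}\ \frac NH\sum_{n\in\Omega:\ h(n)\le H}|x(n)|^2 .
\]
It is bounded independently of $N$ in the usual imaging models. If $|x(n)|\le AN^{-d/2}$ for all $n$, then $E(x)\le2dA^2$. If the support is loose, so that $x(n)=0$ whenever $h(n)<\delta N$, then $E(x)\le\norm x^2/\delta$.

Our first result is an approximation scheme which, for each fixed accuracy, runs in time nearly linear in the number of pixels.

\begin{theorem}\label{th:scheme}
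Let $d\ge1$. There is a deterministic algorithm which, given $b$ and $\epsilon\in(0,1/2)$, uses
\[
O(N^d\log^2N)+N^d\exp\Big(O\big(\epsilon^{-(d-1)}\log^{d+2}(1/\epsilon)\big)\Big)
\]
operations and returns $y\in\C^\Omega$ such that
\[
\LL(y)\le\LL(x)+\epsilon\,(1+E(x))\qquad\text{for every }x\in\C^\Omega .
\]
\end{theorem}

The second result has no edge weight, and it allows general supports, known entries and other losses. A {\em run} is a set of consecutive pixels on a line parallel to the first axis. The box $\Omega$ consists of $N^{d-1}$ runs.

\begin{theorem}\label{th:runs}
Let $S\subset\GG$ be a disjoint union of $\rho\ge1$ runs, let $B\ge1$, and let $x_0\in\C^\GG$ vanish on $S$ and satisfy $\norm{x_0}\le B$. Call $x\in\C^\GG$ feasible if $x=x_0$ outside $S$. Let $\ell(x):=\sum_k\ell_k(\wh x(k))$, where each $\ell_k:\C\to\R$ is $1$-Lipschitz on the disc $|z|\le B+1$. There is a deterministic algorithm which, given $\epsilon\in(0,1/2)$, uses
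\[
\exp\big(O(\rho\log^3(NB/\epsilon))\big)
\]
operations and evaluations of the $\ell_k$, and returns a feasible $y$ such that $\ell(y)\le\ell(x)+\epsilon$ for every feasible $x$ with $\norm x\le B$.
\end{theorem}

The exponent thus involves the number of runs of unknown pixels, whereas exhaustive search involves the number of pixels. For the loss \eqref{eq:loss} and $\norm{x_0}\le1$, every minimizer has norm at most $3$. After rescaling $\LL$ by a constant, Theorem \ref{th:runs} therefore finds its global minimum to within $\epsilon$. The intensity loss $\sum_k(|\wh x(k)|^2-b(k)^2)^2$ is covered after a rescaling polynomial in $N$, and a missing sample corresponds to $\ell_k=0$.

The third result shows that the exponent $d-1$ is the right one in both theorems.

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $\gamma\in(0,1)$, and assume the Exponential Time Hypothesis. Consider rational inputs $b,\epsilon$ with the following promise:
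\begin{equation}\label{eq:promise}
\text{some $x\in\C^\Omega$, vanishing wherever $h(n)<N/4$, has $\LL(x)\le\epsilon/2$.}
\end{equation}
No deterministic algorithm finds $y\in\C^\Omega$ with $\LL(y)\le\epsilon$, for all such inputs, in time
\[
\exp\big(O((N+1/\epsilon)^{d-1-\gamma})\big).
\]
\end{theorem}

A signal as in \eqref{eq:promise} has $E(x)\le16$, so Theorems \ref{th:scheme} and \ref{th:runs} both solve the problem in Theorem \ref{th:lower}. This answers the question above for $d\ge2$ and comparison signals of bounded edge weight. After $O(N^d(\log^2N+T))$ operations, the excess loss can be made at most
\[
(\log T)^{-\frac1{d-1}+o(1)},
\]
uniformly in $N$. Under ETH, no method running in time $\mathrm{Poly}(N,T)$ achieves this with $1/(d-1)$ replaced by a larger constant. Rates of the form $\mathrm{Poly}(N)/T^{c}$, $c>0$, are excluded as well.

\begin{remark}
The problem of \cite{HX}, sampled on $\GG$, is the case $d=1$, $S=\{1,\ldots,N-1\}$. Here $\rho=1$, so for $\norm{x_0}\le1$ the loss is minimized to within $\epsilon$ in $\exp(O(\log^3(N/\epsilon)))$ operations. The same holds for any number of known initial entries. To control the distance to the signal one also needs stability. If a feasible $x$ satisfies $\norm{z-x}\le\kappa\norm{\,|\wh z|-|\wh x|\,}$ for all feasible $z$, then the triangle inequality gives
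\[
\norm{y-x}\le\kappa\big(2\norm{\,b-|\wh x|\,}+\sqrt\epsilon\,\big).
\]
Hence every polynomially conditioned one-dimensional instance is recovered, to inverse polynomial accuracy plus the amplified noise, in quasi-polynomial time.
\end{remark}

The algorithms rest on one observation: the support constraint couples two regions of frequency space through a number of parameters comparable, up to logarithms, to the size of their common boundary. We combine it with several known ideas. The low-rank expansion is that of the fast multipole method \cite{GR}; see \cite{KZWRD} for a related use with the prolate matrix. The trimming of partial solutions goes back to \cite{IK}. Shifted partitions come from \cite{Baker,HM}, and were applied to planar spin systems in \cite{BBT}.

For the lower bound, we follow Marx \cite{Marx} in using short probabilistically checkable proofs to limit approximation schemes. As in \cite{HX}, a bit is the choice of one zero from a reflected pair. We transport this choice along the dark fringes of a diffraction pattern. Where four fringes meet, the sum of the chosen zeros must be holomorphic, as in the trace test of \cite{SVW}. This forces a partition identity among the four bits.

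\subsection{Organization}
Section 2 describes the structure of the support constraint in frequency space and collects the facts we need from complexity theory. Section 3 proves Theorems \ref{th:scheme} and \ref{th:runs}, and Section 4 proves Theorem \ref{th:lower}. Section 5 lists some open problems.

\section{Preliminaries}

\subsection{Characterization of the support constraint}
For $S\subset\GG$, let $P$ be the orthogonal projection of $\C^\GG$ onto $\{\wh x:\operatorname{supp}x\subset S\}$. Its entries are
\[
P(k,k')=\frac1m\sum_{n\in S}e^{-2\pi i\langle n,k-k'\rangle/M}.
\]
A {\em box} is a product $Q=I_1\times\cdots\times I_d$ of cyclic intervals of $\Z/M\Z$. We list its points so that the first coordinate moves monotonically through $I_1$, and write $P_Q$ for the corresponding principal submatrix of $P$. The {\em cuts} of a square matrix $H$ are its submatrices $H^{(j)}:=(H_{il})_{i>j,\ l\le j}$.

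\begin{lemma}\label{le:rank}
Let $S$ be a disjoint union of $\rho$ runs, and let $Q$ be a box with $|I_1|\le L$, where $L\ge2$. For every integer $p\ge1$, each cut of $P_Q$ is entrywise within $2^{-p}$ of a matrix of rank $O(\rho p\log L)$. If $S=\Omega$, then $\rho$ may be replaced by $|I_2|\cdots|I_d|$.
\end{lemma}

\begin{proof}
Write $k=(k_1,\tilde k)$, $z=e^{-2\pi ik_1/M}$ and $z'=e^{-2\pi ik_1'/M}$. If $k_1\ne k_1'$, the run $\{a,\ldots,a'-1\}\times\{\tilde n\}$ contributes
\[
\frac1m\,e^{-2\pi i\langle\tilde n,\tilde k-\tilde k'\rangle/M}\;
\frac{z'\big((z/z')^a-(z/z')^{a'}\big)}{z'-z}
\]
to $P(k,k')$. Hence, for $k_1\neq k_1'$,
\begin{equation}\label{eq:cauchy}
P(k,k')=\frac{W(k,k')}{z'-z},\qquad\operatorname{rank}W\le2\rho .
\end{equation}

Consider the $j$th cut. The columns with the same first coordinate as the $j$th point span a space of dimension at most $\rho$, because at most $\rho$ values of $\tilde n$ occur in $S$. We leave these columns unchanged. For the other columns, if there are any, $k_1'$ lies in an initial interval $J$ of $I_1$, while all rows have $k_1\in I_1\setminus J$.

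The points of $I_1\setminus J$ at cyclic distance in $[2^i,2^{i+1})$ from $J$ can be split into $O(1)$ intervals of diameter at most $2^i/4$. This splits $I_1\setminus J$ into $O(\log L)$ intervals. Fix one of them, and let $c$ be the value of $z$ at one of its points. A chord has at least $2/\pi$ times the length of the shorter arc it subtends, so $|z-c|\le|z'-c|/2$ for $k_1$ in this interval and $k_1'\in J$. The first $p$ terms of
\[
\frac1{z'-z}=\sum_{l\ge0}\frac{(z-c)^l}{(z'-c)^{l+1}}
\]
therefore have relative error at most $2^{-p}$. By \eqref{eq:cauchy} and $|P(k,k')|\le1$, the corresponding rows are entrywise within $2^{-p}$ of a matrix of rank at most $2\rho p$. Summing over the intervals proves the first claim.

If $S=\Omega$, then $P$ is a tensor product. The restriction of $W$ to $Q\times Q$ is then the tensor product of a matrix of rank at most $2$ with a matrix of order $|I_2|\cdots|I_d|$. Moreover, only $|I_2|\cdots|I_d|$ columns share a first coordinate. This proves the second claim.
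\end{proof}

\subsection{Complexity theory and the Not-All-Equal problem}
In Theorems \ref{th:scheme} and \ref{th:runs} we count arithmetic operations and comparisons of real numbers. All tolerances in the proofs are inverse polynomial in $N$, $B$ and $1/\epsilon$, so logarithmically many bits of precision suffice. Theorem \ref{th:lower} concerns Turing machines.

The Exponential Time Hypothesis states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. We use the following problem.
\begin{enumerate}
\item[] {\bf Not-All-Equal}: The variables take the values $\pm1$, and a literal is a variable or its negative. A formula is a list of $q$ clauses, each consisting of three literals. A clause is satisfied if its three literals are not all equal.
\end{enumerate}

\begin{theorem}[\cite{IPZ,Dinur,PY}]\label{th:gap}
There are constants $D$ and $\eta_0>0$ with the following property. Consider Not-All-Equal formulas in which each variable occurs at most $D$ times. Under ETH, for no $\gamma'>0$ can one distinguish, in time $\exp(O(q^{1-\gamma'}))$, satisfiable formulas from those in which every assignment violates at least $\eta_0q$ clauses.
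\end{theorem}

This is the standard combination of the sparsification lemma \cite{IPZ} with the PCP theorem of size $n\log^{O(1)}n$ \cite{Dinur}. The passage to Not-All-Equal clauses and to bounded occurrence \cite{PY} has linear size, and preserves satisfiability and a constant gap. We also need the Cube Wiring Theorem of \cite{dBBKMZ}, in the form given in \cite[Theorem 14]{KMZ}. Its proof constructs the paths in polynomial time.

\begin{theorem}\label{th:wiring}
For $d\ge3$ there is an integer $c$ such that every matching between $\{1,\ldots,l\}^{d-1}\times\{1\}$ and $\{1,\ldots,l\}^{d-1}\times\{cl\}$ is realized by vertex-disjoint paths in the grid $\{1,\ldots,cl\}^d$.
\end{theorem}

\section{Proofs of Theorems \ref{th:scheme} and \ref{th:runs}}

Both algorithms choose the Fourier coefficients one at a time, and keep a short list of partial solutions. The next lemma bounds the length of this list.

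\begin{lemma}\label{le:dp}
Let $H$ be a Hermitian $q\times q$ matrix of operator norm at most $1$. Let $Z_1,\ldots,Z_q$ be nonempty subsets of the closed unit disc with at most $A$ points each, and let $c_j:Z_j\to\R$. Set
\[
\Phi(f):=\sum_{j=1}^qc_j(f_j)+f^*Hf,\qquad f\in Z_1\times\cdots\times Z_q .
\]
Let $\eta\in(0,1)$, and suppose that each cut of $H$ is entrywise within $\eta/(8q^3)$ of a matrix of rank at most $r$. Then one can find $f$ with $\Phi(f)\le\min\Phi+\eta$ in $\mathrm{Poly}(q,A)\,(9q^2/\eta)^{4r}$ operations.
\end{lemma}

\begin{proof}
Put $\delta:=\eta/(2q^{3/2})$. For a prefix $g=(f_1,\ldots,f_j)$, let $\Phi_j(g)$ be the sum of the terms of $\Phi$ which involve only $g$. If $f=(g,g')$, then
\begin{equation}\label{eq:split}
\Phi(f)=\Phi_j(g)+2\operatorname{Re}\big(g'^*H^{(j)}g\big)+(\text{terms involving only }g').
\end{equation}
Start with the list containing the empty prefix. For $j=1,\ldots,q$, do the following.
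\begin{itemize}
\item[(1)] Extend each prefix on the list by each element of $Z_j$.
\item[(2)] Scan the extensions $g$ in increasing order of $\Phi_j$. Keep $g$ on the new list if and only if $\norm{H^{(j)}g-H^{(j)}\tilde g}>\delta$ for every $\tilde g$ already kept.
\end{itemize}
At $j=q$ the cut is empty, so exactly one vector is kept. We output it.

For each discarded $g$ there is a kept $\tilde g$ with $\Phi_j(\tilde g)\le\Phi_j(g)$ and $\norm{H^{(j)}(g-\tilde g)}\le\delta$. By \eqref{eq:split}, replacing $g$ by $\tilde g$ raises the value of any completion by at most $2\sqrt q\,\delta$. The best value among all completions of listed prefixes therefore rises by at most $2q^{3/2}\delta=\eta$ over the $q$ steps.

It remains to bound the list. Let $V$ be the range of the low-rank approximation of $H^{(j)}$. Each vector $H^{(j)}g$ has norm at most $\sqrt q$ and lies within $q^{3/2}\eta/(8q^3)=\delta/4$ of $V$. For kept prefixes, the projections of these vectors onto $V$ are therefore $\delta/2$-separated. They lie in a ball of radius $\sqrt q$ and real dimension at most $2r$. Comparing volumes, there are at most $(1+4\sqrt q/\delta)^{2r}\le(9q^2/\eta)^{2r}$ of them. Step (2) compares pairs, which gives the stated running time.
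\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scheme}]
Take $S=\Omega$. If $|f(k)|=b(k)$ for all $k$ and $\wh y:=Pf$, then $y\in\C^\Omega$ and
\begin{equation}\label{eq:phasecut}
\LL(y)\le\norm{Pf-f}^2=\norm b^2-f^*Pf .
\end{equation}
We make $f^*Pf$ large by optimizing the phases separately on small boxes.

Let $L:=\lceil C_0\epsilon^{-1}\log(1/\epsilon)\rceil\ge8$, where $C_0$ is a large constant. If $M\ge L$, partition $\Z/M\Z$ into $\lfloor M/L\rfloor$ intervals, all of length $L$ except for one of length in $[L,2L)$. If $M<L$, use a single interval. Let $\mathcal Q_0$ be the product partition of $\GG$, and let $\mathcal Q_s$ be its translate by $s\in\GG$. We write $f_Q$ for the restriction of $f$ to $Q$, extended by zero.

{\bf Step 1: The algorithm.} At most $2^dm$ boxes occur in the partitions $\mathcal Q_s$. For each of them, we find $g^Q$ with $|g^Q|=b_Q$ and
\begin{equation}\label{eq:block}
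V(Q):=(g^Q)^*Pg^Q\ \ge\ \max_{|g|=b_Q}g^*Pg-\frac\epsilon2\norm{b_Q}^2 .
\end{equation}
This is trivial if $b_Q=0$, and otherwise we scale so that $\norm{b_Q}=1$. Rounding the phases to multiples of $2\pi/\lceil8\pi/\epsilon\rceil$ changes $g^*Pg$ by at most $\epsilon/4$. We then apply Lemma \ref{le:dp} with $H=-P_Q$, $c_j=0$ and $\eta=\epsilon/4$. By Lemma \ref{le:rank}, we may take $r=O(L^{d-1}\log^2(1/\epsilon))$. Each box thus costs $\exp(O(L^{d-1}\log^3(1/\epsilon)))$ operations.

Next, choose $s$ to maximize $\sum_{Q\in\mathcal Q_s}V(Q)$. As a function of $s$, this is a sum of at most $2^d$ cyclic correlations, one for each shape of box. It can be computed in $O(m\log m)$ operations.

Finally, merge the vectors $g^Q$, $Q\in\mathcal Q_s$. For any $g,g'$, one choice of sign gives
\[
(g\pm g')^*P(g\pm g')\ge g^*Pg+g'^*Pg' .
\]
We apply this along a binary tree of depth $O(\log N)$, obtained by repeatedly halving the array of boxes. Since $P$ is a convolution, the cross term on a merged box with $q$ points costs $O(q\log q)$ operations by a zero-padded FFT. In $O(m\log^2m)$ operations we obtain $f$ with $|f|=b$ and
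\begin{equation}\label{eq:merge}
f^*Pf\ge\max_{s\in\GG}\sum_{Q\in\mathcal Q_s}V(Q).
\end{equation}
The output is given by $\wh y=Pf$, and the running time is as claimed.

{\bf Step 2: Averaging over the shift.} Fix $x\in\C^\Omega$. Let $v\in\C^\GG$ be such that $\wh v$ has magnitudes $b$ and the phases of $\wh x$. Then $\sum_n\overline{v(n)}x(n)=\sum_kb(k)|\wh x(k)|$. The inverse transform of $\wh v_{Q+s}$ at $n'$ equals
\[
\sum_{n\in\GG}v(n)D_Q(n'-n)e^{2\pi i\langle n'-n,s\rangle/M},\qquad
D_Q(j):=\frac1m\sum_{k\in Q}e^{2\pi i\langle j,k\rangle/M}.
\]
Take the squared modulus, average over $s$, and sum over $n'\in\Omega$ and $Q\in\mathcal Q_0$. By orthogonality of characters,
\begin{equation}\label{eq:avg}
\frac1m\sum_{s\in\GG}\sum_{Q\in\mathcal Q_s}\wh v_Q^{\,*}P\,\wh v_Q=\sum_{n\in\GG}w(n)|v(n)|^2 .
\end{equation}
Here $w(n):=\prod_iw_1(n_i)$, where
\[
w_1(a):=\sum_{j=0}^{N-1}\phi(j-a),\qquad
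\phi(j):=\frac1{M^2}\sum_I\Big|\sum_{k\in I}e^{2\pi ijk/M}\Big|^2,
\]
and $I$ ranges over the intervals of the partition of $\Z/M\Z$.

The function $\phi$ is a symmetric probability distribution on $\Z/M\Z$. It is concentrated at $0$ if there is only one interval. In all cases, for $0<|j|\le N$,
\[
\phi(j)\le\frac{M/L}{M^2\sin^2(\pi j/M)}\le\frac N{2Lj^2}.
\]
For an integer $H\ge1$, its mass on $|j|\ge H$ is therefore at most $2N/(LH)$. This gives $1-w(n)\le2dN/(Lh(n))$ for $n\in\Omega$. For $0\le a<N$, the sum defining $w_1(a)$ covers all integers in $[0,N/2)$ or all integers in $(-N/2,0]$. By symmetry, $w_1(a)\ge\frac12(1-4/L)\ge\frac14$. Hence
\[
0\le\frac1{w(n)}-1\le2d\cdot4^d\min\Big\{1,\frac N{Lh(n)}\Big\},\qquad n\in\Omega .
\]
The pixels with $h(n)\le2^jN/L$ carry energy at most $2^jE(x)/L$. Summing over the dyadic layers $0\le j\le\lceil\log_2L\rceil$, we obtain
\begin{equation}\label{eq:edge}
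\sum_{n\in\Omega}\Big(\frac1{w(n)}-1\Big)|x(n)|^2\le O\Big(\frac{\log L}L\Big)E(x)\le\epsilon E(x),
\end{equation}
provided $C_0$ is large enough.

{\bf Step 3: Conclusion.} On $\Omega$ we have $w|v|^2\ge2\operatorname{Re}(\bar vx)-|x|^2/w$, and elsewhere $w|v|^2\ge0$. By \eqref{eq:edge}, the right side of \eqref{eq:avg} is at least
\[
2\sum_kb(k)|\wh x(k)|-\norm x^2-\epsilon E(x)=\norm b^2-\LL(x)-\epsilon E(x).
\]
Since $|\wh v_Q|=b_Q$, it follows from \eqref{eq:block} and \eqref{eq:merge} that
\[
f^*Pf\ge\norm b^2-\LL(x)-\epsilon E(x)-\epsilon/2 .
\]
Together with \eqref{eq:phasecut}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:runs}]
A vector $x$ is feasible exactly when $(I-P)\wh x=\wh x_0$. Set $\mu:=3mB/\epsilon$ and
\[
\Psi(f):=\sum_k\ell_k(f(k))+\mu\norm{(I-P)f-\wh x_0}^2 .
\]
Since $P\wh x_0=0$, we have $\norm{(I-P)f-\wh x_0}^2=\norm{f-\wh x_0}^2-f^*Pf$. Thus $\Psi(f)+\mu f^*Pf$ is a sum of functions of one coordinate each.

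Restrict each $f(k)$ to a $\delta$-net of the disc $|z|\le B$, where $\delta:=\epsilon/(8mB)$. Apply Lemma \ref{le:dp} to $\Phi(g):=\Psi(Bg)/(\mu B^2)$, with $H=-P$ and $\eta=\epsilon/(2\mu B^2)$. Lemma \ref{le:rank} with $Q=\GG$ allows $r=O(\rho\log^2(NB/\epsilon))$. Within the stated time, we obtain $f$ which minimizes $\Psi$ on the net up to $\epsilon/2$. We output the feasible vector $y$ with $\wh y:=Pf+\wh x_0$.

Let $x$ be feasible with $\norm x\le B$. Rounding $\wh x$ to the net shows that
\[
\Psi(f)\le\ell(x)+m\delta+\mu m\delta^2+\epsilon/2\le\ell(x)+3\epsilon/4 .
\]
Put $a:=\norm{\wh y-f}=\norm{(I-P)f-\wh x_0}$. The Lipschitz condition gives
\[
\mu a^2\le\ell(x)-\sum_k\ell_k(f(k))+1\le2mB+1\le\mu .
\]
So $a\le1$, and every $\wh y(k)$ lies in the disc of radius $B+1$. Using the Lipschitz condition again,
\[
\ell(y)\le\Psi(f)+\sqrt m\,a-\mu a^2\le\Psi(f)+\frac m{4\mu}\le\ell(x)+\epsilon. \qedhere
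\]
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

We draw a Not-All-Equal formula with $q$ clauses as a diffraction pattern whose side is only slightly larger than $q^{1/(d-1)}$. The pattern consists of bright tubes, each with a thin dark fringe along its middle. We first turn the formula into a network, and then the network into data $b$. Throughout, $d\ge2$, the formula is as in Theorem \ref{th:gap}, and $o(\cdot)$ refers to $q\to\infty$.

\subsection{From formulas to networks}
A {\em node} has eight {\em ports}, indexed by $j\in\Z/8\Z$. A {\em network} is a set of nodes together with a partial matching of their ports. The matched pairs are called {\em wires}. We assign a sign to every port and consider two rules.
\begin{itemize}
\item[(N)] At a node, $\sigma_{j+4}=\sigma_j$ for all $j$, and $\sigma_0+\sigma_1+\sigma_2+\sigma_3=0$.
\item[(W)] The two ends of a wire have opposite signs.
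\end{itemize}
Rule (N) has six solutions. We call the two with $(\sigma_0,\ldots,\sigma_3)=\pm(1,-1,1,-1)$ {\em alternating}. Let $\varphi_j:=\pi/8+j\pi/4$.

\begin{lemma}\label{le:network}
From the formula one can construct, in polynomial time, a network and a drawing $\Gamma\subset[5,K-5]^d$ of it, where $K\asymp q^{1/(d-1)}$ is even, with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, some choice of signs obeys all rules and is alternating at no more than $q$ nodes.
\item[(ii)] If some choice of signs violates at most $l$ rules, then some assignment violates $O(l)$ clauses.
\item[(iii)] The nodes are integer points at mutual distance at least $10$. Within distance $4$ of a node, $\Gamma$ consists of eight segments, the arms, which leave the node in the directions $(\cos\varphi_j,\sin\varphi_j,0,\ldots,0)$. An unmatched arm has length $2$. Matched arms are joined by smooth simple arcs, which are disjoint away from the nodes. The drawing is assembled on a grid from a fixed finite set of pieces.
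\end{itemize}
\end{lemma}

\begin{proof}
Take one node for each clause, and assign its port pairs $\{0,4\}$, $\{1,5\}$, $\{2,6\}$ to the three literals. Ports $3$ and $7$ stay unmatched. Rule (N) can be met by a choice of $\sigma_3$ exactly when $\sigma_0,\sigma_1,\sigma_2$ are not all equal.

For each variable, chain its occurrences together, entering each port pair on one side and leaving on the other. Two consecutive opposite literals are joined by a wire. Two consecutive equal literals are joined through ports $0$ and $4$ of an extra node. Each node inserted into a wire in this way reverses the transmitted sign. So far there are $O(q)$ nodes and wires.

For $d\ge3$, attach the ports of each node to eight consecutive points of the bottom facet in Theorem \ref{th:wiring}. Give each wire two adjacent points of the top facet, route its two ports to them, and join them. This needs a grid of side $O(q^{1/(d-1)})$.

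For $d=2$, put the nodes in a row. Give each matched port its own vertical track and each wire its own horizontal track. This needs a grid of side $O(q)$. Replace each crossing by a node, with one wire passing through ports $0,4$ and the other through ports $1,5$. Next to the crossing, insert one more node into each of the two wires to restore the sign.

In both cases, dilating the grid by a constant and smoothing the corners gives (iii). For (i), give each literal its value. At nodes which are not clause nodes, only the port pairs $\{0,4\}$ and $\{1,5\}$ can be in use, so we may take $\sigma_2=-\sigma_0$ and $\sigma_3=-\sigma_1$. This is not alternating. For (ii), each node or wire lies on the chains of at most three variables. Discard the variables whose chains meet a violated rule, and the at most $3Dl$ clauses containing them. The other variables have consistent values, which satisfy the remaining clauses.
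\end{proof}

From now on, a node also denotes the part of $\Gamma$ within distance $2$ of it, and a wire denotes the rest of its arc. Let $U$ be the $r_0$-neighbourhood of $\Gamma$, where $r_0<1/100$ is a constant so small that the wires have disjoint tubular neighbourhoods of this radius. The auxiliary functions below are chosen piece by piece from a finite list. Their derivatives of each order are therefore bounded independently of the formula, and we may take them to be computable to inverse polynomial accuracy in polynomial time.

\subsection{From networks to magnitudes}
In coordinates $u$ centred at a node, set
\begin{gather*}
F:=u_1^4-6u_1^2u_2^2+u_2^4,\qquad G_0:=u_1^2+u_2^2,\\
G_1:=\sqrt2\,(u_1^2-u_2^2),\qquad G_{-1}:=2\sqrt2\,u_1u_2 .
\end{gather*}
The construction rests on the identity
\begin{equation}\label{eq:identity}
G_\lambda^2=G_0^2+\lambda F,\qquad\lambda\in\{0,1,-1\}.
\end{equation}
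In polar coordinates of the $(u_1,u_2)$-plane, $F=r^4\cos4\varphi$. So $F$ vanishes on the arms, and on arm $j$ the gradient of $-(-1)^jF$ points counterclockwise. On arms $j=0,1,2,3$, the signs of $(-1)^jG_\lambda$ are
\[
(+,-,+,-),\qquad(+,+,-,-),\qquad(+,-,-,+)
\]
for $\lambda=0,1,-1$ respectively, and they repeat on the opposite arms. Thus the six polynomials $\pm G_\lambda$ correspond to the six solutions of (N), and $\lambda=0$ gives the alternating ones.

Orient each wire $\ee$. Choose a unit normal field along it which points counterclockwise on the initial arm and clockwise on the terminal arm. For $d=2$ the left normal does this. For $d\ge3$ it exists because the sphere of unit normals is connected. Using a partition of unity, choose smooth real functions $F_\ee,G_\ee$ on the tube around $\ee$ such that, for a constant $c>0$:
\begin{itemize}
\item $G_\ee\ge c$ on the tube, $F_\ee=0$ on $\ee$, and the derivative of $F_\ee$ along the normal field is at least $c$ on $\ee$;
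\item within distance $3$ of the initial node, where the port is $j$, we have $F_\ee=-(-1)^jF$ and $G_\ee=G_0$;
\item within distance $3$ of the terminal node, where the port is $j'$, we have $F_\ee=(-1)^{j'}F$ and $G_\ee=G_0$.
\end{itemize}
Let $\chi$ and $\psi$ be smooth cutoffs with values in $[0,1]$. We take $\chi$ supported in $U$ and equal to $1$ within $r_0/2$ of $\Gamma$. We take $\psi=1$ within distance $1$ of the centre of a node, and $\psi=0$ at distance at least $2$ from all such centres.

Fix a small constant $\vartheta>0$ and set
\[
\Lambda:=\lceil K^\vartheta\rceil,\qquad t:=\Lambda^{-(20+d)},\qquad M:=K\Lambda,\qquad N:=M/2 .
\]
Define a smooth function $R$, equal to zero outside $U$, by
\begin{equation}\label{eq:R}
R:=\begin{cases}
\chi^2\,(F^2+t^2G_0^2+t^4\psi^2/4)&\text{for $|u|<3$ around a node},\\
\chi^2\,(F_\ee^2+t^2G_\ee^2)&\text{on the tube around }\ee .
\end{cases}
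\end{equation}
The two formulas agree where both apply. We pass to the frequency variable $\xi:=\Lambda u-(\frac12,\ldots,\frac12)$, where $u$ now ranges over $[0,K]^d$, and extend all functions $M$-periodically in $\xi$. The data are
\[
b(k):=\sqrt R\ \text{ at }\xi=k,\qquad k\in\GG .
\]
Note that $b(k)=O(1)$. We postpone the normalization of $b$ to the end of the proof.

Fix a Schwartz function $\kappa$ on $\R^d$ whose Fourier transform is supported in $[-\pi/8,\pi/8]^d$ and equals $1$ near $0$.

\begin{lemma}\label{le:smooth}
Let $g(\xi)$ be smooth and $M$-periodic, with $|\partial^\alpha g|\le C_\alpha\Lambda^{-|\alpha|}$ for all $\alpha$. Then $\tilde g:=\kappa*g$ is a linear combination of the functions $e^{2\pi i\langle n,\xi\rangle/M}$ with $|n_i|\le N/8$. For each fixed $s\geq1$, uniformly for $p\in\R^d$ and $w\in\C^d$ with $|w|\le5$,
\[
\tilde g(p+w)=\sum_{|\alpha|<s}\frac{\partial^\alpha g(p)}{\alpha!}w^\alpha+O(\Lambda^{-s}).
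\]
\end{lemma}

\begin{proof}
The first claim follows from the support condition. The kernel $\kappa$ is entire, and its translates by $w$ decay rapidly on $\R^d$, uniformly for $|w|\le5$. Convolution with $\kappa$ reproduces polynomials at real points, and hence also at complex points. The Taylor remainder of $g$ at $p$ is $O(\Lambda^{-s}|\xi-p|^s)$ on $\R^d$, and its convolution with $\kappa$ at $p+w$ is $O(\Lambda^{-s})$.
\end{proof}

Since $m$ and $1/t$ are bounded by fixed powers of $\Lambda$, we may fix $s>8$ so large that $m\Lambda^{-s}\le t^6$.

\begin{lemma}\label{le:yes}
If the formula is satisfiable and $q$ is large, there is $x\in\C^\Omega$, vanishing wherever $h(n)<N/4$, with $\LL(x)=o(qt^5)$.
\end{lemma}

\begin{proof}
Take signs as in Lemma \ref{le:network}(i). We construct a smooth function $f$, supported in $U$, with $|f|^2$ very close to $R$.

At a node, let $\pm G_\lambda$ be the polynomial whose sign on arm $j$ is $(-1)^j\sigma_j$. On the part of $U$ with $|u|<3$, define $G:=\pm G_\lambda$ for $|u|\le1$, and
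\[
G:=(-1)^j\sigma_j\sqrt{G_0^2+\lambda\psi F}\qquad\text{near arm $j$, for $|u|\ge1/2$.}
\]
The second expression is smooth, because $|F|\le G_0^2/2$ there. By \eqref{eq:identity}, the two expressions agree on their overlap. Put
\[
f:=\chi\,\big(F-t^2\lambda\psi/2+itG\big).
\]
Since $G^2=G_0^2+\lambda\psi F$, we have
\begin{equation}\label{eq:modf}
|f|^2=\chi^2\,\big(F^2+t^2G_0^2+t^4\lambda^2\psi^2/4\big).
\end{equation}

Now let $\ee$ be a wire whose initial port has sign $\sigma$. By (W), its terminal port has sign $-\sigma$. At both ends, for $2<|u|<3$, the function just defined therefore equals $\pm\chi(F_\ee-it\sigma G_\ee)$. On the tube around $\ee$, put
\[
f:=e^{i\theta}\chi\,(F_\ee-it\sigma G_\ee),
\]
where $\theta$ is a smooth real function with bounded derivatives which takes the required value, $0$ or $\pi$, near each end.

By \eqref{eq:R} and \eqref{eq:modf}, $|f|^2=R$ except where $|u|<2$ around an alternating node. These regions contain $O(q\Lambda^d)$ grid points. At each of them $G_0\ge\Lambda^{-2}/2$, because of the half-integer shift in $\xi$. Hence, at such a point,
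\[
0\le b(k)-|f(k)|\le\frac{t^4/4}{2tG_0}\le t^3\Lambda^2 .
\]
Define $x$ by $\wh x(k):=e^{-2\pi i\lfloor N/2\rfloor(k_1+\cdots+k_d)/M}\tilde f(k)$. By Lemma \ref{le:smooth}, $x$ is supported where $|n_i-\lfloor N/2\rfloor|\le N/8$ for all $i$, and
\[
\LL(x)=O(q\Lambda^{d+4}t^6)+O(m\Lambda^{-2s})=o(qt^5).\qedhere
\]
\end{proof}

The converse is the main step. It applies to every $y\in\C^\Omega$, with no condition on its edge weight.

\begin{lemma}\label{le:no}
If some $y\in\C^\Omega$ has $\LL(y)\le qt^5$, then some assignment violates only $o(q)$ clauses.
\end{lemma}

\begin{proof}
Extend $\wh y$ to the entire function $Y(\xi):=m^{-1/2}\sum_{n\in\Omega}y(n)e^{-2\pi i\langle n,\xi\rangle/M}$, and put $Y^*(\xi):=\overline{Y(\bar\xi)}$. We read the signs of the ports from the zeros of $Y$.

{\bf Step 1: Most of the network is fitted accurately.} The trigonometric polynomial $\Delta:=YY^*-\tilde R$ has frequencies $|n_i|<N$. Hence
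\[
\Delta(\xi)=\sum_{k\in\GG}\Delta(k)\mathcal D(\xi-k),\qquad
\mathcal D(\xi):=\prod_{i=1}^d\frac{\sin((M-1)\pi\xi_i/M)}{M\sin(\pi\xi_i/M)} .
\]
Let $r:=|\wh y|-b$. On the grid, $\Delta=(2br+R-\tilde R)+r^2$. The first summand has squared $\ell^2$ norm $O(qt^5)$, and the second has $\ell^1$ norm at most $qt^5$. Convolving them with $\mathcal D$ gives a decomposition $\Delta=\Delta_1+\Delta_2$.

For an entire function $g$, write $g^\sharp(k):=\sup\{|g(k+w)|:w\in\C^d,\ |w|\le d+5\}$. By Parseval's identity, the $\ell^2$ norm of $\partial^\alpha\Delta_1$ on the grid is at most $\pi^{|\alpha|}$ times that of $\Delta_1$. Summing the Taylor series gives $\sum_k\Delta_1^\sharp(k)^2=O(qt^5)$. Moreover, $\mathcal D^\sharp(k)=O(\prod_i(1+|k_i|)^{-1})$ for $|k_i|\le N$, so $\sum_k\Delta_2^\sharp(k)=O(qt^5\log^dM)$. The number of $k$ with $\Delta^\sharp(k)>t^{9/4}$ is therefore
\[
O\big(qt^{1/2}+qt^{11/4}\log^dM\big)=o(q).
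\]
Call a node or wire {\em good} if, in the variable $\xi$, no such $k$ lies within distance $d$ of it. All but $o(q)$ nodes and wires are good. For every point $p$ of a good one,
\begin{equation}\label{eq:good}
|YY^*-\tilde R|\le t^{9/4}\quad\text{at }p+w,\qquad w\in\C^d,\ |w|\le5 .
\end{equation}

{\bf Step 2: Rule (W).} Let $p$ lie on a good node or wire, at $\xi$-distance at least $1$ from the centre of every node. Let $(F_p,G_p)$ be the pair $(F,G_0)$ or $(F_\ee,G_\ee)$ which appears in \eqref{eq:R} at $p$, viewed as functions of $\xi$. Call a real unit vector $\nu$ {\em transverse} if $|\partial_\nu F_p(p)|\ge|\nabla F_p(p)|/3$. For such $\nu$, the numbers $\alpha:=|\partial_\nu F_p(p)|$ and $\beta:=G_p(p)$ satisfy
\[
c\Lambda^{-4}\le\alpha\le C,\qquad c\Lambda^{-2}\le\beta\le C,
\]
with positive constants $c,C$.

Since $F_p(p)=0$, the Taylor coefficients of $z\mapsto R(p+z\nu)$ of orders $0$, $1$ and $2$ are $t^2\beta^2+O(t^4)$, $O(t^2)$ and $\alpha^2+O(t^2)$. Those of orders $3$ to $s-1$ are $O(1)$. Put $z=t\beta\zeta/\alpha$ with $\zeta\in\C$ and $|\zeta|\le2$, so that $|z|=O(t\Lambda^4)$. Lemma \ref{le:smooth} and \eqref{eq:good} give
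\[
YY^*(p+z\nu)=\alpha^2z^2+t^2\beta^2+O(t^3\Lambda^{12}+t^{9/4})=t^2\beta^2\big(\zeta^2+1+o(1)\big),
\]
where we used $t\le\Lambda^{-20}$. By Rouch\'e's theorem, this function has exactly two zeros in the disc $|\zeta|\le2$, at $\zeta=\pm i+o(1)$. As $p$ and $\nu$ are real, the zeros of $Y^*$ in the disc are the conjugates of those of $Y$. So $Y$ has exactly one zero there. Let $\sigma(p,\nu)$ be the sign of its imaginary part.

This simple zero depends continuously on $(p,\nu)$ and is never real. Hence $\sigma(p,\nu)$ is locally constant. Clearly $\sigma(p,-\nu)=-\sigma(p,\nu)$. At a good node, define $\sigma_j:=\sigma(p,\nu)$, where $p$ is on arm $j$ and $\nu$ points counterclockwise. At the other nodes choose the signs arbitrarily.

Now move along a good wire between good nodes, with $\nu=\nabla F_\ee/|\nabla F_\ee|$. This vector points counterclockwise at the start and clockwise at the end. So the two ports have opposite signs, which is (W).

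{\bf Step 3: Rule (N).} Centre the variable $\xi$ at a good node, and restrict to the points $(z_1,z_2,0,\ldots,0)$ with complex $|z_1|\le1$ and $|z_2|\le3$. Near the centre, $R$ is a polynomial of degree $8$. With $\tau:=t\Lambda^2$, Lemma \ref{le:smooth} and \eqref{eq:good} give
\begin{equation}\label{eq:node}
\Lambda^8\,YY^*=F(z_1,z_2)^2+\tau^2G_0(z_1,z_2)^2+o(\tau^2),
\end{equation}
since $\Lambda^8t^{9/4}=\tau^2\Lambda^4t^{1/4}=o(\tau^2)$. We have
\[
F(z_1,z_2)=\prod_{j=-2}^1(z_2-a_jz_1),\qquad a_j:=\tan\varphi_j\in\{\pm(\sqrt2-1),\pm(\sqrt2+1)\}.
\]
In particular, $F$ is bounded away from zero for $|z_1|\le1$ and $|z_2|=3$. So $Y$ does not vanish there, and $YY^*(z_1,\cdot)$ has exactly eight zeros in $|z_2|<3$. The sum of the zeros of $Y(z_1,\cdot)$ in this disc is
\[
\Sigma(z_1)=\frac1{2\pi i}\oint_{|z_2|=3}z_2\,\frac{\partial_2Y}{Y}\,dz_2 ,
\]
which is holomorphic near the closed unit disc.

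We locate the zeros for $|z_1|=1$. A direct calculation gives
\[
\partial_2F(z_1,a_jz_1)=(4a_j^3-12a_j)z_1^3=\pm4(1+a_j^2)z_1^3 .
\]
Substitute $z_2=a_jz_1+\tau\zeta/(4z_1)$ with $|\zeta|\le2$. The right side of \eqref{eq:node} becomes $\tau^2(1+a_j^2)^2z_1^4(\zeta^2+1+o(1))$. By Rouch\'e's theorem, the eight zeros are simple and equal
\begin{equation}\label{eq:zeros}
a_jz_1\pm\frac{i\tau}{4z_1}+o(\tau),\qquad j=-2,-1,0,1,
\end{equation}
uniformly on the circle. Each is a continuous function of $z_1$ and, being simple, is a zero of exactly one of $Y$ and $Y^*$. Since the circle is connected, the factor to which it belongs does not depend on $z_1$.

At $z_1=1$, the point $(1,a_j)$ lies on arm $j$. The second coordinate vector makes an angle of at most $3\pi/8$ with the counterclockwise normal, and $\cos(3\pi/8)>1/3$. The two vectors are thus joined through transverse directions. By Step 2, the zero of $Y$ in the $j$th pair of \eqref{eq:zeros} is the one with sign $\sigma_j$. As $\sum_ja_j=0$, it follows that
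\[
\Sigma(z_1)=\frac{i\tau}{4z_1}\sum_{j=-2}^1\sigma_j+o(\tau),\qquad|z_1|=1 .
\]
By Cauchy's theorem, $\oint_{|z_1|=1}\Sigma(z_1)\,dz_1=0$. The integer $\sum_{j=-2}^1\sigma_j$ is therefore $o(1)$, and so it vanishes for large $q$.

At $z_1=-1$, the point $(-1,-a_j)$ lies on arm $j+4$, and the nearby zero of $Y$ is $z_2=-a_j-i\tau\sigma_j/4+o(\tau)$. On this arm it is the negative of the second coordinate vector which is joined to the counterclockwise normal. Hence $\sigma_{j+4}=\sigma_j$, and (N) holds.

The rules can thus fail only at nodes and wires which are not good, and at wires attached to such nodes. There are $o(q)$ of these, and Lemma \ref{le:network}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose that such an algorithm exists. Given a formula, construct $b$ as above. Divide it by $C_1\sqrt m$, where $C_1$ is an integer constant which makes $\norm b\le1/2$. This divides all losses by $C_1^2m$. Set
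\[
\epsilon:=\frac{qt^5}{3C_1^2m},
\]
and round $b$ to a nonnegative rational vector, with $O(\log q)$ bits per entry and error $o(\sqrt\epsilon)$ in $\ell^2$. The rounding changes every value of $\sqrt{\LL}$ by $o(\sqrt\epsilon)$. The whole construction takes time polynomial in $q$.

Let $q$ be large. If the formula is satisfiable, then \eqref{eq:promise} holds by Lemma \ref{le:yes}, and the algorithm returns $y$ with $\LL(y)\le\epsilon$. If every assignment violates $\eta_0q$ clauses, then $\LL(y)>2\epsilon$ for all $y\in\C^\Omega$ by Lemma \ref{le:no}. We can therefore distinguish the two cases by running the algorithm for its allotted time and evaluating the loss of its output, if there is one.

Since $q\asymp K^{d-1}$ and $m=(K\Lambda)^d$, we have
\[
N+1/\epsilon=O(K\Lambda^{6d+100})=O\big(q^{(1+(6d+100)\vartheta)/(d-1)}\big).
\]
If $\vartheta$ is small enough in terms of $\gamma$ and $d$, the total time is $\exp(O(q^{1-\gamma'}))$ for some $\gamma'>0$. This contradicts Theorem \ref{th:gap}.
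\end{proof}

\section{Discussions}
We have given globally convergent algorithms for the loss of Fourier phase retrieval with arbitrary data. For $d\ge2$ and under ETH, the exponent $d-1$ in their running times is optimal. The algorithms are meant to locate the complexity of the problem, and we do not claim that they are practical as they stand.

Several questions remain. First, we do not know whether the edge weight can be removed from Theorem \ref{th:scheme}. Energy concentrated at the edge of the support couples distant frequencies, and our partition argument does not control it. Second, for $d=1$ with known $x(0)$, it is open whether the quasi-polynomial bound for arbitrary data can be improved to $\mathrm{Poly}(N,1/\epsilon)$. Finally, our algorithms return complex signals and do not enforce nonnegativity or sparsity. It would be interesting to know which of these priors are compatible with the same rates.

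\begin{thebibliography}{99}

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. {\em J. ACM}, 41:153--180, 1994.

\bibitem{BBT} N.~Bansal, S.~Bravyi, and B.~M. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. {\em Quantum Inf. Comput.}, 9:701--720, 2009.

\bibitem{BEGM} A.~Barnett, C.~L. Epstein, L.~Greengard, and J.~Magland. Geometry of the phase retrieval problem. {\em Inverse Problems}, 36:094003, 2020.

\bibitem{BP} R.~Beinert and G.~Plonka. Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. {\em J. Fourier Anal. Appl.}, 21:1169--1198, 2015.

\bibitem{BBE} T.~Bendory, R.~Beinert, and Y.~C. Eldar. Fourier phase retrieval: Uniqueness and algorithms. In {\em Compressed Sensing and its Applications}, pages 55--91. Springer, 2017.

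\bibitem{dBBKMZ} M.~de Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, D.~Marx, and T.~C. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. In {\em Proc. STOC}, 2018. arXiv:1803.10633.

\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. {\em Theory Comput.}, 13, article 15, 2017.

\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. {\em J. ACM}, 54, article 12, 2007.

\bibitem{Fienup} J.~R. Fienup. Phase retrieval algorithms: a comparison. {\em Appl. Opt.}, 21:2758--2769, 1982.

\bibitem{GS} R.~W. Gerchberg and W.~O. Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. {\em Optik}, 35:237--246, 1972.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. {\em J. Comput. Phys.}, 73:325--348, 1987.

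\bibitem{Hayes} M.~H. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. {\em IEEE Trans. Acoust. Speech Signal Process.}, 30:140--154, 1982.

\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. {\em J. ACM}, 32:130--136, 1985.

\bibitem{HES} K.~Huang, Y.~C. Eldar, and N.~D. Sidiropoulos. Phase retrieval from 1D Fourier measurements: Convexity, uniqueness, and algorithms. {\em IEEE Trans. Signal Process.}, 64:6105--6117, 2016.

\bibitem{HX} M.~Huang and Z.~Xu. No existence of linear algorithm for Fourier phase retrieval. arXiv:2209.05673, 2022.

\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. {\em J. ACM}, 22:463--468, 1975.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? {\em J. Comput. System Sci.}, 63:512--530, 2001.

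\bibitem{Kaltofen} E.~Kaltofen. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. {\em SIAM J. Comput.}, 14:469--489, 1985.

\bibitem{KZWRD} S.~Karnik, Z.~Zhu, M.~B. Wakin, J.~Romberg, and M.~A. Davenport. The fast Slepian transform. {\em Appl. Comput. Harmon. Anal.}, 46:624--652, 2019.

\bibitem{KMZ} S.~Kisfaludi-Bak, D.~Marx, and T.~C. van der Zanden. How does object fatness impact the complexity of packing in $d$ dimensions? arXiv:1909.12044, 2019.

\bibitem{LFB} R.~G. Lane, W.~R. Fright, and R.~H.~T. Bates. Direct phase retrieval. {\em IEEE Trans. Acoust. Speech Signal Process.}, 35:520--526, 1987.

\bibitem{Marx} D.~Marx. On the optimality of planar and geometric approximation schemes. In {\em Proc. FOCS}, pages 338--348, 2007.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. {\em J. Comput. System Sci.}, 43:425--440, 1991.

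\bibitem{PS} M.~R. Przyby{\l}ek and P.~Siedlecki. Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008, 2026.

\bibitem{SC} H.~Sahinoglou and S.~D. Cabrera. On phase retrieval of finite-length sequences using the initial time sample. {\em IEEE Trans. Circuits Syst.}, 38:954--958, 1991.

\bibitem{SZY} A.~M.-C. So, J.~Zhang, and Y.~Ye. On approximating complex quadratic optimization problems via semidefinite programming relaxations. {\em Math. Program.}, 110:93--110, 2007.

\bibitem{SVW} A.~J. Sommese, J.~Verschelde, and C.~W. Wampler. Symmetric functions applied to decomposing solution sets of polynomial systems. {\em SIAM J. Numer. Anal.}, 40:2026--2046, 2002.

\bibitem{WAM} I.~Waldspurger, A.~d'Aspremont, and S.~Mallat. Phase recovery, MaxCut and complex semidefinite programming. {\em Math. Program.}, 149:47--81, 2015.

\end{thebibliography}
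\end{document}
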